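\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[The order of projection algorithms]{Projection algorithms of optimal order
$1+\Theta(\log n/n)$ for the nonsmooth convex set intersection problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang proved that an algorithm based on supporting halfspaces converges $\bar p$-term
superlinearly to a common point of transversal convex sets in $\R^n$, and $\bar p$-term
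quadratically under a second order condition (SOSH). His $\bar p$ is exponential in $n$.
We give a projection algorithm with stronger guarantees. First, transversality is weakened
to the local metric inequality. Second, the convergence is Q-superlinear, at an average cost
of about three projections per set per iteration. Third, under SOSH, accuracy $\epsilon$ is
reached with $O(\frac{n}{\log n}\log\log\frac1\epsilon)$ projections per set as
$\epsilon\to0$, with an absolute implied constant. This improves on $n$-term quadratic
convergence by a factor of order $\log n$. Lastly, we prove a lower bound for all
deterministic projection algorithms that matches ours within a factor tending to $2$ as
$n\to\infty$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Given closed convex sets $K_1,\dots,K_r\subset\R^n$, we study the \emph{Set Intersection
Problem}
\begin{equation}\label{eq:SIP}
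\mbox{(SIP):}\quad\mbox{find a point of }K:=\bigcap_{l=1}^rK_l,\mbox{ assumed nonempty.}
\end{equation}
The sets are accessible only through their projections. A \emph{round} consists of at most one
projection onto each set, where the point projected may vary from set to set. We ask how many
rounds are needed to come within $\epsilon$ of a solution when the sets are not smooth.

Our starting point is the main theorem of Pang \cite[Theorem 3.10 and Corollary 3.11]{Pan14},
which builds on \cite{Pan13}. Each iteration of his algorithm uses one round and then projects
onto the supporting halfspaces collected over about $\bar p$ iterations. Suppose that the
iterates converge to $\bar x$, and that the sets are transversal there:
\begin{equation}\label{eq:CQ}
\textstyle v_l\in N_{K_l}(\bar x)\mbox{ and }\sum_lv_l=0\quad\Longrightarrow\quad v_1=\dots=v_r=0.
\end{equation}
This implies the local metric inequality (Definition \ref{def:reg}) with some constant $\kappa$.
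Suppose also that any $\bar p$ unit vectors include two at an angle of at most $\bar\alpha$, where
$\bar\alpha<\sin^{-1}(1/\kappa)$. Then $\|x_{i+\bar p}-\bar x\|=o(\|x_i-\bar x\|)$. If the sets
have the second order supporting hyperplane (SOSH) property, then
$\|x_{i+\bar p}-\bar x\|=O(\|x_i-\bar x\|^2)$. The resulting bound on the number of rounds is
$\frac{\bar p}{\ln2}\ln\ln\frac1\epsilon$ to leading order, and the condition on $\bar p$ forces
$\bar p\ge\kappa^{n-1}$.

The best bound we know of for nonsmooth sets is due to Charisopoulos and Davis \cite{CD22}. Their
subgradient method, which also covers nonconvex problems, can be applied to $\sum_ld(\cdot,K_l)$.
They assume an error bound, together with semismoothness of order $1+\eta$ holding uniformly along
the solution set. Locally, $n$ rounds then raise the error to the power $1+\eta$. For $\eta=1$,
the exponent in SOSH, this gives $\frac{n}{\ln2}\ln\ln\frac1\epsilon$ rounds.

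More is known under stronger assumptions. For manifolds and for sets with smooth boundaries,
superlinear or quadratic convergence is proved in \cite{Pan15,BBIS21,BBG25,BC26}. When there is a
strictly feasible point, finite termination is possible \cite{Fuk82}. We assume neither smoothness
nor strict feasibility.

\subsection{Contributions of this paper}\label{sub:contrib}

We propose Algorithm \ref{alg:main}, which converges to some $\bar x\in K$ from every starting
point. In Theorem \ref{thm:main} we assume only the local metric inequality at $\bar x$ in place
of \eqref{eq:CQ}. Put
\begin{equation}\label{eq:k}
n_l:=\dim N_{K_l}(\bar x),\qquad k:=\max_l\min\{n_l,n-n_l\}\le n/2 .
\end{equation}
For any chosen $m\ge1$, a stage of $m$ iterations costs asymptotically at most $k+2m+1$ rounds.
\begin{itemize}
\item If a scaling parameter is large enough, then $\|x_{i+1}-\bar x\|=o(\|x_i-\bar x\|)$. Unlike
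$\bar p$, this parameter does not affect the asymptotic cost of a stage.
\item Under SOSH the order of convergence is $m+1$ per stage, and no constant of the problem has to
be known. For a suitable $m$ and large $n$, about $\frac{n}{2\ln n}\ln\ln\frac1\epsilon$ rounds
suffice (Corollary \ref{cor:cost}). If $k$ is bounded, the leading term can be bounded
independently of $n$.
\item Every deterministic algorithm needs about $\frac{n}{4\ln n}\ln\ln\frac1\epsilon$ rounds on
some pair of SOSH sets satisfying the local metric inequality (Theorem \ref{thm:lower}).
\end{itemize}
The best possible order of convergence per round on this class is therefore
$1+\Theta(\log n/n)$, whereas $n$-term quadratic convergence gives $2^{1/n}=1+\Theta(1/n)$.

A supporting hyperplane gives one approximate equation for $\bar x$, and at a corner its normal can
change at every iteration. We instead displace the iterate in a direction close to a relative
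interior point of $N_{K_l}(\bar x)$ before projecting. One projection then gives $n_l$ approximate
equations, whose coefficients are the same at every iteration. The coefficients can thus be
estimated once and used many times.

Several ingredients have precedents. That relative interior normals expose smooth behavior is the
theme of $\mathcal{VU}$-theory and partial smoothness \cite{MS02,HL04}, although we assume no active
manifold. Reusing a finite difference Jacobian, and the resulting logarithmic gain for smooth
equations, go back to Shamanskii \cite{Sha67} and Brent \cite{Bre73}. Our acceptance test with a
fallback is modeled on \cite{CD22}. The lower bound uses a resisting oracle in the sense of
\cite{NY83}.

\subsection{Notation}

We write $\B(x,s)$ for the closed ball with center $x$ and radius $s$, and $\B:=\B(0,1)$. For a
closed convex set $C$, we write $P_C$ for the projection, $d(\cdot,C)$ for the distance, $\ri C$
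for the relative interior, and $N_C(x)$ and $T_C(x)$ for the normal and tangent cones. The map
$G_C:=I-P_C$ is nonexpansive. We abbreviate
\[
G_l:=G_{K_l},\qquad \rho(x):=\max_ld(x,K_l).
\]
Evaluating $\rho$ takes one round. The pseudoinverse of a matrix $A$ is $A^+$, and
$e_1,\dots,e_n$ is the standard basis. Throughout, $u_1,u_2,\dots$ is a fixed dense sequence in the
unit sphere.

\section{Preliminary results}

We begin with the two regularity conditions, both as in \cite{Pan14}.

\begin{defn}\label{def:reg}
(Local metric inequality and SOSH) The sets $K_l$ satisfy the \emph{local metric inequality} at
$\bar x\in K$ with constant $\kappa$ if $d(x,K)\le\kappa\rho(x)$ for all $x$ near $\bar x$. A closed
convex set $C$ is \emph{SOSH} at $\bar x\in C$ if there is $M$ such that
$\ip{a}{p-\bar x}\le M\|p-\bar x\|^2$ for all $p\in C$ near $\bar x$ and all unit vectors
$a\in N_C(p)$.
\end{defn}

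For the rest of this section, fix a closed convex set $C$ and $\bar x\in C$. Let $N:=N_C(\bar x)$,
$T:=T_C(\bar x)$ and $L:=\spn N$, and let $\Pi$ be the orthogonal projector onto $L$. Note that
$L^\perp\subset T$. For $s>0$ define
\[
\theta_C(s):=\max\{d(\bar x+sz,C)/s\;:\;z\in T\cap\B\}.
\]
In the proofs of this section we take $\bar x=0$.

\begin{lem}\label{lem:theta}
(Tangential form of SOSH) The function $\theta_C$ is nondecreasing, and $\theta_C(s)\to0$ as
$s\to0$. The set $C$ is SOSH at $\bar x$ if and only if $\theta_C(s)=O(s)$.
\end{lem}

\begin{proof}
For $z\in T\cap\B$, the function $\phi(s):=d(sz,C)$ is convex, and $\phi(s)/s$ decreases to $0$ as
$s\downarrow0$. By Dini's theorem the convergence is uniform in $z$. This proves the first sentence.

Suppose that $C$ is SOSH. Let $s$ be small with $\phi(s)>0$, and put $p:=P_C(sz)$ and
$a:=(sz-p)/\phi(s)$. Then $\|p\|\le s$ and $\phi'(s)=\ip az$, so
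\[
(\phi(s)/s)'=\ip ap/s^2\le M .
\]
Integrating from the left endpoint of the interval $\{s>0:\phi(s)>0\}$ gives $\phi(s)/s\le Ms$.

Conversely, let $p\in C\setminus\{0\}$ and let $a\in N_C(p)$ be a unit vector. Since $2p\in T$, we
have $\ip ap=\ip a{2p-p}\le d(2p,C)\le2\|p\|\,\theta_C(2\|p\|)$.
\end{proof}

The next lemma gives an open set of directions in which $G_C$ is nearly linear.

\begin{lem}\label{lem:linear}
(Linearity of displaced projections) Let $\bar v\in N\cap\B$ and $\gamma\in(0,1]$ satisfy
$\B(\bar v,2\gamma)\cap L\subset N$. Then for all $s>0$ and $w\in\B(\bar v,\gamma)$,
\[
\|G_C(\bar x+sw)-s\Pi w\|\le12\gamma^{-1}s\,\theta_C(3s).
\]
\end{lem}

\begin{proof}
Let $p:=P_C(sw)$ and $g:=sw-p\in N_C(p)$. Both have norm at most $\|sw\|\le2s$. For $z\in T$ with
$\|z\|\le3s$,
\begin{equation}\label{eq:test}
\ip g{z-p}\le\ip g{z-P_C(z)}\le6s^2\theta_C(3s).
\end{equation}
Taking $z=p+su$ with $u\in L^\perp\cap\B$ gives $\|(I-\Pi)g\|\le6s\,\theta_C(3s)$.

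For $u\in L\cap\B$ we have $\Pi w+\gamma u\in N$, so $\ip{\Pi w+\gamma u}{p}\le0$. Hence
$\ip w{\Pi p}\le-\gamma\|\Pi p\|$. Taking $z=p-\Pi p\in L^\perp$ in \eqref{eq:test} gives
\[
6s^2\theta_C(3s)\ge-\ip g{\Pi p}=-s\ip w{\Pi p}+\|\Pi p\|^2\ge s\gamma\|\Pi p\|.
\]
The result follows from $g-s\Pi w=(I-\Pi)g-\Pi p$.
\end{proof}

A suitable $\bar v$ can be approximated without knowing $\bar x$ or $N$.

\begin{lem}\label{lem:ri}
(Finding a relative interior normal) The vector $\bar v:=\sum_{j\ge1}2^{-j}P_N(u_j)$ lies in
$\B\cap\ri N$. If $s_J\downarrow0$ and $\|z_J-\bar x\|=o(s_J)$, then
\[
\lim_{J\to\infty}\frac1{s_J}\sum_{j=1}^J2^{-j}G_C(z_J+s_Ju_j)=\bar v .
\]
\end{lem}

\begin{proof}
Clearly $\bar v\in\B\cap N$. If $\bar v\notin\ri N$, there is a nonzero $b\in L$ with
$\ip b\cdot\le0$ on $N$ and $\ip b{\bar v}=0$. Then $\ip b{P_N(u_j)}=0$ for every $j$. By density
and continuity $b\perp N$, which is a contradiction.

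We have $P_C(su)/s\to P_T(u)$ as $s\downarrow0$ for every $u$ \cite{Zar71}. Since $P_T+P_N=I$, it
follows that $G_C(su)/s\to P_N(u)$. As $G_C$ is nonexpansive, the vectors $G_C(z_J+s_Ju_j)/s_J$ are
uniformly bounded and converge to $P_N(u_j)$ for each $j$. Dominated convergence finishes the proof.
\end{proof}

\section{Improved convergence rates for the SIP}

The algorithm runs in stages $t=0,1,\dots$, and stage $t$ leads from $x_{tm}$ to $x_{(t+1)m}$. It
uses scaling factors $\Lambda_t$, which are either a constant $\Lambda\ge1$ or $\Lambda_t=t+1$. For
$tm\le i<(t+1)m$, put
\[
\rho_i:=\rho(x_i),\qquad\Delta_i:=\Lambda_t\rho_i .
\]
For each $l$ the algorithm stores a vector $v_l$ and a subspace $W_l$. In stage $t$, with the
current $v_l$, it uses the difference quotients
\[
D_l(u):=\frac{G_l\big(x_{tm}+\Delta_{tm}(\Lambda_tv_l+u)\big)
-G_l\big(x_{tm}+\Delta_{tm}\Lambda_tv_l\big)}{\Delta_{tm}} .
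\]

\begin{algorithm}\label{alg:main}
(Displaced projection algorithm for the SIP) The inputs are $x_0\in\R^n$, an integer $m\ge1$ and
the factors $\Lambda_t$. The algorithm stops if a computed value of $\rho$ is zero.

\textbf{Step 0:} Set $t=0$ and compute $\rho_0$.

\textbf{Step 1 (calibration):} Skip this step unless $t+1=2^{J-1}$ for an integer $J$. For each
$l$, set
\[
v_l:=\frac1s\sum_{j=1}^J2^{-j}G_l(x_{tm}+su_j),\qquad\mbox{where }s:=\sqrt{\rho_{tm}} .
\]
Then form the matrix $B_l:=[D_l(e_1),\dots,D_l(e_n)]$. Let $W_l$ be spanned by the eigenvectors of
$\frac12(B_l+B_l^T)$ with eigenvalue greater than $\frac12$.

\textbf{Step 2 (linear model):} For each $l$, define an orthogonal projector $\hat\Pi_l$ as
follows. If $\dim W_l\le n/2$, its range is spanned by the vectors $D_l(u)$, with $u$ in an
orthonormal basis of $W_l$. Otherwise, its kernel is spanned by the vectors $u-D_l(u)$, with $u$ in
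an orthonormal basis of $W_l^\perp$. Obtain $H$ from $\hat A:=\sum_l\hat\Pi_l$ by inverting the
eigenvalues that are at least $1/\Lambda_t$ and replacing the others by zero.

\textbf{Step 3 (corrections):} For $i=tm,\dots,(t+1)m-1$, compute
\[
R_i:=\sum_{l=1}^r\big[G_l(x_i+\Delta_i\Lambda_tv_l)-\Delta_i\Lambda_t\hat\Pi_lv_l\big],
\qquad y_i:=x_i-HR_i,
\]
and set $x_{i+1}:=y_i$ if
\begin{equation}\label{eq:accept}
\|y_i-x_i\|\le\Delta_i\quad\mbox{and}\quad\rho(y_i)\le\rho_i/8 .
\end{equation}
Otherwise use the \emph{fallback}: starting from $x_i$, project repeatedly onto a farthest set, and
let $x_{i+1}$ be the first point obtained with $\rho(x_{i+1})\le\rho_i/8$.

\textbf{Step 4:} Increase $t$ by one and return to Step 1.
\end{algorithm}

\begin{lem}\label{lem:global}
(Global convergence) Algorithm \ref{alg:main} either stops at a point of $K$ or produces an infinite
sequence $\{x_i\}$ converging to a point of $K$. We have $\Delta_{i+1}\le\Delta_i/4$ for all $i$,
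and $\|x_{i+1}-x_i\|\le2d(x_i,K)$ whenever the fallback is used.
\end{lem}

\begin{proof}
Let $c\in K$. Projecting a point $z$ onto a farthest set reduces $\|z-c\|^2$ by at least
$\rho(z)^2$. So the fallback ends after finitely many steps, with $\|x_{i+1}-c\|\le\|x_i-c\|$. The
choice $c=P_K(x_i)$ gives the bound on its displacement.

Since $\rho_{i+1}\le\rho_i/8$ and $\Lambda_{t+1}\le2\Lambda_t$, we have $\Delta_{i+1}\le\Delta_i/4$.
Every iteration satisfies $\|x_{i+1}-c\|\le\|x_i-c\|+\Delta_i$, so $\|x_i-c\|$ converges for each
$c\in K$. Thus $\{x_i\}$ has a cluster point. That point lies in $K$ because $\rho_i\to0$, and it is
therefore the limit.
\end{proof}

Here is the main result.

\begin{thm}\label{thm:main}
(Convergence rates of Algorithm \ref{alg:main}) Let the sets $K_l$ satisfy the local metric
inequality at $\bar x\in K$, and define $k$ by \eqref{eq:k}. There is a number $\bar\Lambda$,
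depending only on the sets, $\bar x$ and $\{u_j\}$, with the following property. Suppose that
Algorithm \ref{alg:main} produces an infinite sequence converging to $\bar x$, and that either
\begin{enumerate}
\item $\Lambda_t\equiv\Lambda\ge\bar\Lambda$, or
\item $\Lambda_t=t+1$ and every $K_l$ is SOSH at $\bar x$.
\end{enumerate}

(a) The first $t$ stages use at most $(k+2m+1)t+O(\log^2t)$ rounds, and
\[
\lim_{i\to\infty}\frac{\|x_{i+1}-\bar x\|}{\|x_i-\bar x\|}=0 .
\]

(b) If every $K_l$ is SOSH at $\bar x$, then
\[
\|x_{(t+1)m}-\bar x\|=O\big(\Lambda_t^{5m+1}\|x_{tm}-\bar x\|^{m+1}\big),
\]
and there is $c\in(0,1)$ such that $\|x_{tm}-\bar x\|\le c^{(m+1)^t}$ for all large $t$.
\end{thm}

\begin{proof}
Let $L_l:=\spn N_{K_l}(\bar x)$, let $\Pi_l$ be the orthogonal projector onto $L_l$, and let
$\theta:=\max_l\theta_{K_l}$. Let $\bar v_l$ be the vector of Lemma \ref{lem:ri} for $K_l$. Choose
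$\gamma\in(0,1]$ so that $\B(\bar v_l,2\gamma)\cap L_l\subset N_{K_l}(\bar x)$ for all $l$.

Put $A:=\sum_l\Pi_l$. We may assume $A\ne0$, since otherwise $\bar x$ is interior to $K$ and cannot
be the limit of an infinite run. Let $\mu$ be the smallest positive eigenvalue of $A$, and define
\[
\bar\Lambda:=\max\{12\kappa,\ 6/\gamma,\ 2/\mu\},\qquad
\eta_t:=\Lambda_t\,\theta(3\Lambda_t^2\rho_{tm}).
\]
We have $\rho_{tm}\le8^{-t}\rho_0$. By Lemma \ref{lem:theta}, in both cases (1) and (2),
\begin{equation}\label{eq:small}
\Lambda_t\ge\bar\Lambda\mbox{ for large }t,\qquad\mbox{and}\qquad\Lambda_t^3\eta_t\to0 .
\end{equation}
Below, $t$ is large, $i$ belongs to stage $t$, and $h_i:=x_i-\bar x$. Implied constants do not
depend on $t$ or $i$.

\textbf{Part 1: Locating the limit.}
By Lemma \ref{lem:global} and the local metric inequality, a fallback moves the iterate by at most
$2\kappa\rho_i\le\Delta_i/6$. An accepted step moves it by at most $\Delta_i$. Summing over all
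later iterations gives
\begin{align}
\|h_i\|&\le\tfrac43\Delta_i,\label{eq:loc}\\
\|h_i\|&\le\tfrac16\Delta_i+\tfrac43\Delta_{i+1}\le\tfrac12\Delta_i
\quad\mbox{if the fallback is used at }x_i.\label{eq:loc2}
\end{align}

\textbf{Part 2: The displaced projections are nearly linear.}
By \eqref{eq:loc}, $\|h_{tm}\|=o(\sqrt{\rho_{tm}})$. Lemma \ref{lem:ri} then shows that
$v_l\to\bar v_l$. For $u\in\B$, write
\[
x_i+\Delta_i(\Lambda_tv_l+u)=\bar x+sw,\qquad s:=\Lambda_t\Delta_i,\quad
w:=v_l+\frac{u+h_i/\Delta_i}{\Lambda_t}.
\]
Here $\|w-v_l\|\le3/\Lambda_t\le\gamma/2$, so $w\in\B(\bar v_l,\gamma)$ for large $t$. Also
$s\le\Lambda_t^2\rho_{tm}$. Lemma \ref{lem:linear} gives
\begin{equation}\label{eq:probe}
G_l\big(x_i+\Delta_i(\Lambda_tv_l+u)\big)=\Pi_lh_i+\Delta_i\Pi_l(\Lambda_tv_l+u)+O(\eta_t\Delta_i).
\end{equation}
In particular, $D_l(u)=\Pi_lu+O(\eta_t)$ uniformly for $u\in\B$.

\textbf{Part 3: Accuracy of the linear model.}
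Along the calibration stages we have $B_l\to\Pi_l$. Hence the projector onto $W_l$ converges to
$\Pi_l$, and eventually $\dim W_l=n_l$.

Suppose that $n_l\le n/2$, and let the columns of $U$ be the chosen orthonormal basis of $W_l$. Then
$\Pi_lU=U+o(1)$, so $\Pi_lU$ has range $L_l$ and its singular values are at least $\frac12$. The
range of $\hat\Pi_l$ is that of a matrix $\Pi_lU+O(\eta_t)$. Therefore
\begin{equation}\label{eq:proj}
\hat\Pi_l=\Pi_l+O(\eta_t).
\end{equation}
If $n_l>n/2$, the same argument applied to $I-\Pi_l$ and $W_l^\perp$ gives \eqref{eq:proj}.

The eigenvalues of $\hat A$ thus differ from those of $A$ by $O(\eta_t)=o(1/\Lambda_t)$. Since
$1/\Lambda_t\le\mu/2$, Step 2 inverts exactly those that correspond to positive eigenvalues of $A$.
Fix a contour in the open right half plane that encloses $[\mu/2,r+1]$. Then $H$ and $A^+$ are the
Cauchy integrals of $\zeta^{-1}(\zeta I-\hat A)^{-1}$ and $\zeta^{-1}(\zeta I-A)^{-1}$ over this
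contour. Hence
\begin{equation}\label{eq:H}
H=A^++O(\eta_t).
\end{equation}

\textbf{Part 4: The trial points are eventually accepted.}
By \eqref{eq:probe} with $u=0$ and \eqref{eq:proj}, we have $R_i=Ah_i+O(\Lambda_t\eta_t\Delta_i)$.
With \eqref{eq:loc} and \eqref{eq:H}, this gives
\begin{equation}\label{eq:y}
y_i=x_i-A^+Ah_i+O(\Lambda_t\eta_t\Delta_i)=\bar x+z_i+O(\Lambda_t\eta_t\Delta_i),
\end{equation}
where $z_i$ is the orthogonal projection of $h_i$ onto $\ker A=\bigcap_lL_l^\perp$. The vector $z_i$
lies in every $T_{K_l}(\bar x)$, and $\|z_i\|\le2\Delta_i$. So
$\rho(\bar x+z_i)\le2\Delta_i\theta(2\Delta_i)\le2\eta_t\Delta_i$. Since $\rho$ is $1$-Lipschitz,
\begin{equation}\label{eq:contract}
\rho(y_i)=O(\Lambda_t^2\eta_t\rho_i).
\end{equation}
By \eqref{eq:small}, the second test in \eqref{eq:accept} is passed for all large $i$.

Suppose that the fallback is used at some large $i$. Since $A^+A$ is an orthogonal projector,
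\eqref{eq:loc2} and \eqref{eq:y} give
\[
\|y_i-x_i\|\le\tfrac12\Delta_i+O(\Lambda_t\eta_t\Delta_i)\le\Delta_i .
\]
Then both tests are passed, which is a contradiction. Hence $x_{i+1}=y_i$ for all large $i$.

\textbf{Part 5: Cost and rates.}
For large $t$, Step 2 takes at most $k+1$ rounds, and each of the $m$ corrections takes two. The
$J$th calibration takes $J+n+1$ rounds, and there are $O(\log t)$ calibrations in the first $t$
stages. This gives the count in (a). Next, \eqref{eq:loc}, \eqref{eq:contract} and
$\rho_i\le\|h_i\|$ give $\|h_{i+1}\|=O(\Lambda_t^3\eta_t\|h_i\|)$. By \eqref{eq:small}, this proves
(a).

Under SOSH, Lemma \ref{lem:theta} gives $\eta_t=O(\Lambda_t^3\rho_{tm})$. Applying
\eqref{eq:contract} $m$ times, we find $M\ge1$ such that
\[
\rho_{(t+1)m}\le(M\Lambda_t^5)^m\rho_{tm}^{m+1}\quad\mbox{for large }t.
\]
With \eqref{eq:loc}, this is the first estimate in (b). Finally, let
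$\sigma_t:=32M\Lambda_t^5\rho_{tm}$. Since $\Lambda_{t+1}\le2\Lambda_t$, we get
$\sigma_{t+1}\le32^{1-m}\sigma_t^{m+1}\le\sigma_t^{m+1}$ for large $t$. Also $\sigma_t\to0$ and
$\|h_{tm}\|\le\sigma_t$. The second estimate follows.
\end{proof}

\begin{cor}\label{cor:cost}
(Number of rounds) Run Algorithm \ref{alg:main} with $\Lambda_t=t+1$, and suppose that it does not
stop. If the local metric inequality and SOSH hold at its limit $\bar x$, then it finds an iterate
within $\epsilon$ of $\bar x$ in at most
\[
\Big(\frac{k+2m+1}{\ln(m+1)}+o(1)\Big)\ln\ln\frac1\epsilon
\]
rounds as $\epsilon\to0$. For $m=\lceil n/\ln n\rceil$, the fraction is at most
$(\frac12+o(1))\frac n{\ln n}$ as $n\to\infty$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}(b), $\ln\ln\frac1\epsilon/\ln(m+1)+O(1)$ stages suffice. Now use Theorem
\ref{thm:main}(a) and $k\le n/2$.
\end{proof}

\begin{rem}
(Small $n$ and small $k$) Already for $m=2$, the fraction in Corollary \ref{cor:cost} is less than
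$n/\ln2$ whenever $n\ge5$. If each $K_l$ has a smooth boundary or is a second order cone, then
$n_l\in\{0,1,n\}$ and $k\le1$. Six rounds per stage then give order three, whatever $n$ and $r$ are.
\end{rem}

\begin{rem}
(Semialgebraic sets) In case (2), SOSH can be weakened to $\theta(s)=O(s^\alpha)$ for some
$\alpha\in(0,1]$. Indeed \eqref{eq:small} still holds, so (a) is unchanged, and
\eqref{eq:contract} gives $\rho_{(t+1)m}=O(\Lambda_t^{5m}\rho_{tm}^{1+m\alpha})$. Such an $\alpha$
exists whenever the sets are semialgebraic, because $\theta$ is then a semialgebraic function
tending to zero.
\end{rem}

\section{A lower bound for projection algorithms}

A \emph{deterministic projection algorithm} for two sets makes queries
$(l_i,y_i)\in\{1,2\}\times\R^n$ for $i=0,1,\dots$, and receives the answers
$p_i=P_{K_{l_i}}(y_i)$. Each query is an arbitrary function of the earlier answers. We measure the
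error at the query points, since any proposed solution can be queried at the cost of one more
projection.

\begin{thm}\label{thm:lower}
(Lower bound for the SIP) Let $n\ge4$ and $q:=\lfloor n/2\rfloor$. There is $c\in(0,1)$ with the
following property. For every deterministic projection algorithm, there are compact convex sets
$K_1,K_2\subset\R^n$ with $K_1\cap K_2=\{\bar x\}$ that are SOSH at $\bar x$, satisfy the local
metric inequality at $\bar x$, and on which
\[
\|y_i-\bar x\|\ge\tfrac12\,c^{(2q-1)^{i/(q-1)}}\quad\mbox{for all }i\ge0 .
\]
Hence accuracy $\epsilon$ requires at least $\frac{q-1}{\ln(2q-1)}\ln\ln\frac1\epsilon-O(1)$
projections.
\end{thm}

For large $n$ the coefficient is about $\frac n{2\ln n}$ projections, or $\frac n{4\ln n}$ rounds.
This is half of the bound in Corollary \ref{cor:cost}.

We first describe the sets. Let $E_1$ be the projector onto the first $q$ coordinates, and let
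$E_2:=I-E_1$, $\xi_0:=(e_1+e_n)/\sqrt2$ and $\beta:=1/10$. Call a $\mathcal C^2$ map
$F:\R^n\to\R^n$ \emph{admissible with zero $\xi$} if $\|F'-I\|\le\beta$ and $\|F''\|\le\beta$
everywhere, $F(\xi)=0$, $\|\xi\|=1$ and $\|\xi-\xi_0\|\le\beta$. For $l=1,2$, define
\begin{gather*}
f_l(x):=\|E_lF(x)\|+\beta(\|x\|^2-1),\qquad K_l(F):=\{x:f_l(x)\le0\},\\
\Psi_l(x):=\big(E_lF(x),\tfrac12(\|x\|^2-1)\big)\in E_l\R^n\times\R .
\end{gather*}

\begin{lem}\label{lem:adm}
(Properties of the sets) Let $F$ be admissible with zero $\xi$.
\begin{enumerate}
\item If $u\in\ker\Psi_l'(\xi)$ is a unit vector and $0<\tau\le1/24$, then $\Psi_l$ has a zero
$\xi'$ with $\|\xi'-\xi-\tau u\|\le12\tau^2$.
\item The sets $K_1(F)$ and $K_2(F)$ are compact and convex, and they meet only at $\xi$. They are
SOSH at $\xi$ and satisfy the local metric inequality there.
\item If $p=P_{K_l(F)}(y)$, there is a \emph{multiplier} $\lambda\in E_l\R^n$ such that
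$p=P_{K_l(\tilde F)}(y)$ for every admissible $\tilde F$ satisfying
\begin{equation}\label{eq:cert}
E_l\tilde F(p)=E_lF(p)\quad\mbox{and}\quad\tilde F'(p)^T\lambda=F'(p)^T\lambda .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(1) The surjective map $z\mapsto(E_lz,\ip{\xi_0}z)$ has smallest singular value
$(1-1/\sqrt2)^{1/2}$, and $\Psi_l'(\xi)$ is within $\sqrt2\beta$ of it. So $\Psi_l'(\xi)$ is
surjective and $\|\Psi_l'(\xi)^+\|\le3$. Also $\|\Psi_l''\|\le2$. Consequently
\[
z\mapsto-\Psi_l'(\xi)^+\big[\Psi_l(\xi+\tau u+z)-\Psi_l'(\xi)(\tau u+z)\big]
\]
maps $\B(0,12\tau^2)$ into itself and has Lipschitz constant at most $12\tau<1$ there. Its fixed
point $z$ gives the zero $\xi'=\xi+\tau u+z$.

(2) The function $f_l$ is the maximum over $\lambda\in E_l\B$ of the convex functions
$\ip\lambda{F(x)}+\beta(\|x\|^2-1)$. So $K_l(F)$ is a closed convex subset of $\B$. From
$\|F(x)\|\ge(1-\beta)\|x-\xi\|$ and $\|x\|^2-1\ge2\ip\xi{x-\xi}$ we get
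\[
f_1(x)+f_2(x)\ge(1-5\beta)\|x-\xi\|=\tfrac12\|x-\xi\| .
\]
Thus the intersection is $\{\xi\}$. The local metric inequality follows as well, because each $f_l$
is locally Lipschitz.

By Taylor's theorem, $f_l(\xi+z)=f_l'(\xi;z)+O(\|z\|^2)$, where
\[
f_l'(\xi;z)=\|E_lF'(\xi)z\|+2\beta\ip\xi z .
\]
This derivative is negative if $\Psi_l'(\xi)z=(0,-1)$, so $f_l$ takes negative values. Moving
toward a point where $f_l<0$ shows that $d(x,K_l(F))=O(\max\{f_l(x),0\})$ near $\xi$. For $z$ in the
tangent cone at $\xi$ we have $f_l'(\xi;z)\le0$, and hence $d(\xi+z,K_l(F))=O(\|z\|^2)$. Lemma
\ref{lem:theta} gives SOSH.

(3) Since $f_l$ takes negative values, the KKT conditions characterize the projection. They state
that $f_l(p)\le0$ and that there are $\nu\ge0$ and $\lambda\in E_l\B$ with
\[
\nu f_l(p)=0,\qquad\ip\lambda{E_lF(p)}=\|E_lF(p)\|,\qquad y-p=\nu\big(F'(p)^T\lambda+2\beta p\big).
\]
Under \eqref{eq:cert}, these conditions also hold for $\tilde F$.
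\end{proof}

To prove Theorem \ref{thm:lower}, we answer each query using the current sets. We then slide their
common point along the set just queried, by deforming the other set.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Divide the indices into blocks, where block $b\ge0$ consists of the $i$ with
$\lfloor i/(q-1)\rfloor=b$. Let $w_0>0$ be small, depending only on $n$, and put
\[
w_b:=w_0^{(2q-1)^b},\qquad\delta_0:=w_0,\qquad
\delta_{i+1}:=w_b^2\delta_i\ \mbox{ for }i\mbox{ in block }b .
\]
Then $\delta_i=w_b$ at the first index of block $b$, and $3\sum_{j>i}\delta_j\le\delta_i/2$ for all
$i$. Fix a smooth function $\chi$ with $\chi(0)=1$ whose support lies in the interior of
$\B(0,\frac12)$.

Starting from $F_0(x):=x-\xi_0$, we construct admissible maps $F_i$ with zeros $\xi_i$. Query $i$ is
answered by $p_i:=P_{K_{l_i}(F_i)}(y_i)$, and $\lambda_i$ denotes a multiplier for this answer. We
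maintain the following properties.
\begin{enumerate}
\item[(I1)] For $j\le i$, the vectors $E_{l_j}F(p_j)$ and $F'(p_j)^T\lambda_j$ are the same for
$F=F_{i+1}$ as for $F=F_i$.
\item[(I2)] For $l=1,2$, the point $\xi_{i+1}$ is at distance at least $\delta_{i+1}$ from the
affine hull of $\{p_j: j\le i,\ l_j=l,\ j\mbox{ in the block of }i\}$. The distance to an empty
hull is infinite.
\item[(I3)] $\|\xi_{i+1}-\xi_i\|\le3\delta_{i+1}$.
\end{enumerate}
If (I2) and (I3) hold up to the index $i$, then
\begin{equation}\label{eq:away}
\|\xi_{i+1}-p_j\|\ge\delta_{j+1}/2\quad\mbox{for all }j\le i .
\end{equation}

Suppose that $F_i$ has been constructed and query $i$ has been answered. Let $b$ be the block of
$i$, and write $l:=l_i$, $w:=w_b$ and $\tau:=2\delta_{i+1}=2w^2\delta_i$. Split the indices $j\le i$
of block $b$ into the set $S$ where $l_j=l$ and the set $S'$ where $l_j\ne l$. Let $\mathcal A$ and
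$\mathcal A'$ be the affine hulls of the corresponding points $p_j$.

\textbf{Part 1: Moving the zero.}
Let $\Psi_l$ be defined from $F_i$, and consider the conditions
\[
\Psi_l'(\xi_i)u=0,\qquad\ip{\lambda_j}{F_i'(\xi_i)u}=0\ \ (j\in S'),\qquad
\ip u{p_j-p_i}=0\ \ (j\in S\setminus\{i\}).
\]
These are at most $(n-q+1)+|S'|+|S|-1\le n-1$ homogeneous linear equations. So they have a unit
solution $u$, whose sign we choose so that $\ip u{\xi_i-p_i}\ge0$. Let $\xi_{i+1}$ be the zero of
$\Psi_l$ given by Lemma \ref{lem:adm}(1).

Since $12\tau^2\le\tau/2$, property (I3) holds, and $\ip u{\xi_{i+1}-x}\ge\tau/2=\delta_{i+1}$ for
all $x\in\mathcal A$. If $S'\neq\emptyset$, then (I2) at the previous index gives
\begin{equation}\label{eq:Aprime}
d(\xi_{i+1},\mathcal A')\ge\delta_i-3\delta_{i+1}\ge\delta_i/2 .
\end{equation}
This proves (I2), and hence \eqref{eq:away}.

\textbf{Part 2: Deforming the map.}
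By \eqref{eq:Aprime}, there is an affine function $\varphi$ that vanishes on $\mathcal A'$ and
satisfies $\varphi(\xi_{i+1})=1$ and $\|\nabla\varphi\|\le2/\delta_i$. If $S'=\emptyset$, take
$\varphi\equiv1$. Put $g:=\tau F_i'(\xi_i)u$ and $\tilde g:=F_i(\xi_{i+1})-g$, and define
\[
F_{i+1}(x):=F_i(x)-\chi\Big(\frac{x-\xi_{i+1}}{w}\Big)\varphi(x)\,g
-\chi\Big(\frac{x-\xi_{i+1}}{\delta_i}\Big)\tilde g .
\]
Then $F_{i+1}(\xi_{i+1})=0$ and $\|\xi_{i+1}\|=1$.

We have $\|g\|=O(\tau)$, and $\|\tilde g\|=O(\tau^2)$ by Taylor's theorem. Since $\delta_i\le w$, we
also have $|\varphi|\le2w/\delta_i$ on $\B(\xi_{i+1},w/2)$. Therefore
\[
\|F_{i+1}-F_i\|_{\mathcal C^2}=O\Big(\frac{\tau}{w\delta_i}+\frac{\tau^2}{\delta_i^2}\Big)=O(w_b),
\]
with constants depending only on $\chi$. For small $w_0$, these bounds sum over all $i$ to at most
$\beta$. Moreover $\|\xi_{i+1}-\xi_0\|\le w_0/2\le\beta$. Hence $F_{i+1}$ is admissible.

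\textbf{Part 3: Earlier answers are preserved.}
We check (I1) in three cases.
\begin{itemize}
\item Suppose $l_j=l$. Since $E_lg=E_l\tilde g=0$, we have $E_lF_{i+1}=E_lF_i$ everywhere. This
suffices, because $\lambda_j\in E_l\R^n$.
\item Suppose $j$ lies in an earlier block. Then \eqref{eq:away} gives
$\|p_j-\xi_{i+1}\|\ge w/2\ge\delta_i/2$, so $F_{i+1}=F_i$ near $p_j$.
\item Suppose $j\in S'$. By \eqref{eq:Aprime}, the term containing $\tilde g$ vanishes near $p_j$.
The term containing $g$ vanishes at $p_j$ because $\varphi(p_j)=0$, and it is everywhere orthogonal
to $\lambda_j$ by the choice of $u$.
\end{itemize}
This completes the induction.

\textbf{Part 4: Passing to the limit.}
The differences $F_i-F_0$ converge in $\mathcal C^2$, so $F:=\lim F_i$ is admissible with zero
$\bar x:=\lim\xi_i$. Let $K_l:=K_l(F)$. These sets have the required properties by Lemma
\ref{lem:adm}(2). By (I1) and Lemma \ref{lem:adm}(3), $p_i=P_{K_{l_i}}(y_i)$ for every $i$. So the
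algorithm makes exactly the queries $(l_i,y_i)$ when it is run on $K_1$ and $K_2$. For $i$ in block
$b$, nonexpansiveness of the projection and \eqref{eq:away} give
\[
\|y_i-\bar x\|\ge\|p_i-\bar x\|\ge\delta_{i+1}/2\ge w_{b+1}/2 .
\]
This implies the stated bound with $c:=w_0^{2q-1}$.
\end{proof}

\section{Conclusion}

Under the local metric inequality and SOSH, the SIP in $\R^n$ takes
$\Theta(\frac n{\log n}\log\log\frac1\epsilon)$ rounds in the worst case as $\epsilon\to0$. The
upper bound is obtained by a new algorithm, and says nothing about the halfspace algorithm of
\cite{Pan14} itself. The results are asymptotic and assume exact projections. The sets in Theorem
\ref{thm:lower} do not satisfy \eqref{eq:CQ}, so the lower bound concerns the larger class treated
here. We have not determined the leading constant within the remaining factor of two, or whether
the lower bound extends to randomized algorithms.

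\end{document}
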